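\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite,xcolor}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\graybox}[1]{\begin{center}\setlength\fboxsep{4pt}%
\colorbox{gray!20}{\parbox{\dimexpr\linewidth-2\fboxsep\relax}{#1}}\end{center}}

\begin{document}

\title{A Short Convergence Proof for Greedy Low-Rank Gradient Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GreedyLore, due to Chen, He, Li, Jia and Yuan, compresses gradients to low rank while
retaining linear speedup under momentum SGD (MSGD) and Adam. Its analysis uses five
lemmas and a descent inequality with several cross terms. We give a short,
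self-contained proof for both optimizers, under the same assumptions and for the same
step sizes. An exchange argument replaces the Gaussian integrals, one averaged
inequality controls the error and momentum buffers, and Lipschitz continuity pays for
the changes in Adam's step size. The original bounds need one correction. They contain
a factor $1/\delta$, where $\delta$ is the fraction of directions transmitted, and a
counterexample shows that this factor is false in general. We prove the bounds as
printed for step sizes up to order $\delta$, and with $1/\delta^2$ for all admissible
step sizes. The order of the threshold and the exponent $2$ are both optimal. The
printed rates follow once $T$ exceeds an explicit value, and the rate
$\mathcal{O}(\sigma/\sqrt{NT}+1/T)$ follows for every $T$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a large model on many nodes is often limited by the cost of
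exchanging gradients. When the parameters form a matrix, the nodes can lower this cost
by sending a low-rank projection of the gradient. The underlying problem is
\begin{align}
\min_{\bm X\in\mathbb{R}^{m\times n}}\ f(\bm X):=\frac1N\sum_{i=1}^N f_i(\bm X),
\qquad f_i(\bm X):=\E_{\bm\xi\sim\mathcal D_i}F_i(\bm X;\bm\xi),
\end{align}
where node $i$ samples only from its own distribution $\mathcal D_i$. We assume neither
convexity nor any similarity between the $N$ distributions.

\subsection{Greedy Low-Rank Compression}
GreedyLore~\cite{greedylore} exchanges the full gradient once every $\tau$ iterations
and stores its $m$ left singular vectors. In each other iteration, it ranks these
vectors by a Gaussian sketch, transmits the gradient along the best $r$ of them, and
keeps the remainder in an error buffer. Theorems~1 and~2 of~\cite{greedylore} bound the
average squared gradient norm under MSGD and Adam. Their leading term,
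$\sigma/\sqrt{NT}$, does not depend on the ratio $\delta:=r/m$.

\subsection{Limitations in Existing Analysis}
The proof in~\cite{greedylore} establishes contractivity by comparing double Gaussian
integrals in three cases. It bounds the buffers separately for the two optimizers, and
it carries the variation of Adam's step size through the smoothness inequality. It also
has a gap: its Lemmas~3 and~4 give a factor $1/\delta^2$, which becomes $1/\delta$ when
they are applied. (All references to~\cite{greedylore} are to its arXiv text.)

\graybox{\textit{\textbf{(Question)} Is there one short argument that covers both
optimizers and gives the correct dependence on $\delta$?}}

\subsection{Main Challenges}
\begin{itemize}
\item[\textbf{C1.}] \textbf{Noisy selection.} Each direction is scored by a single
Gaussian sample, so the selected directions need not be the best ones.
\item[\textbf{C2.}] \textbf{Delayed gradients.} Error feedback and momentum both
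postpone part of each gradient.
\item[\textbf{C3.}] \textbf{Adaptive step size.} Adam's step size depends on the
gradient that it multiplies.
\end{itemize}

\subsection{Contributions}
\begin{itemize}
\item We answer the question with a proof that uses no result of~\cite{greedylore} and
no outside convergence theorem. It consists of Proposition~\ref{prop:contract} and
Appendix~\ref{app:proof}. Table~\ref{tab:cmp} lists what it replaces.
\item We show that the bounds of~\cite{greedylore} cannot be proved verbatim for all
admissible step sizes, and that our correction is sharp
(Proposition~\ref{prop:cycle}). The convergence proof does not depend on this example.
\item We derive the rate $\mathcal O(\sigma/\sqrt{NT}+1/T)$ announced in the abstract
of~\cite{greedylore}, whose theorems carry an additional $T^{-2/3}$ term.
\end{itemize}

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering
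\caption{Comparison of the two proofs.}\label{tab:cmp}
\begin{tabular}{lp{7.6cm}p{6.6cm}}
\toprule
 & \textbf{Chen et al.~\cite{greedylore}} & \textbf{This paper}\\
\midrule
C1 & Gaussian integrals in three cases, then Chebyshev's sum inequality (Lemmas 1, 2)
   & One pointwise comparison with a uniformly random subset\\
C2 & Inductions on second moments, one version per optimizer (Lemmas 3, 4)
   & One time-averaged bound for both optimizers\\
C3 & Cross terms in the descent inequality; sums of step-size changes and of their
     squares (Lemma 5)
   & A plain SGD step and one telescoping sum\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\subsection{Error Feedback and Adaptive Optimizers}
Error feedback originates in~\cite{seide}. Its analysis through a virtual iterate is due
to Stich et al.~\cite{stich18} and Karimireddy et al.~\cite{karimireddy}, following
Mania et al.~\cite{mania}. Stich and Karimireddy~\cite{framework} separate signal from
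noise in the buffer and absorb the signal into the descent term. We use both ideas, and
our small-step rate extends theirs to momentum and adaptive steps. Tight analyses in the
strongly convex case appear in~\cite{tight}.

Shifting the iterate by the momentum, lagging the step size, and telescoping its changes
are standard for AMSGrad~\cite{reddi,chen19,zhou}. Alacaoglu et al.~\cite{alacaoglu}
simplify that analysis in the uncompressed case. COMP-AMS~\cite{compams} and
LDAdam~\cite{ldadam} combine such optimizers with error feedback, taking contractivity
as an assumption. Our virtual iterate is the one in~\cite{greedylore}. The difference is
that we keep the change of step size outside the smoothness inequality.

\subsection{Low-Rank and Sketch-Based Compression}
For exact scores, contractivity of Top-$K$ follows from a comparison with
Rand-$K$~\cite{stich18}. Proposition~\ref{prop:contract} extends that comparison to
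noisy scores by building the random subset from the noise itself. We know of no earlier
use of this coupling for compressors; the later ARC-Top-$K$ method~\cite{arc} still
invokes Lemma~1 of~\cite{greedylore}. PowerSGD+~\cite{powersgdplus} has a related MSGD
guarantee, with $\delta^2$ under the cube root. That paper also uses a Huber function of
a linear form as a counterexample, as we do, though its failure comes from a frozen
subspace. Moayedikia~\cite{moayedikia} gives a short buffer bound for methods that
compress the momentum, a class that excludes GreedyLore.

\section{Preliminary}
\noindent\textbf{Notation.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the
Frobenius norm and inner product, and $\|\cdot\|_{\max}$ for the largest absolute entry.
Let $\nabla_t:=\nabla f(\bm X_t)$ and $\Delta_0:=f(\bm X_0)-\inf f$. For a random
sequence $\bm S=(\bm S_t)$, define
\begin{align}
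\Av(\bm S):=\frac1{T+1}\sum_{t=0}^T\E\|\bm S_t\|^2,\qquad\text{and let}\qquad
A_T:=\frac1{T+1}\sum_{t=0}^T\E\|\nabla_t\|^2 .
\end{align}
Matrix sequences are zero at $t=-1$, so \emph{delaying a sequence by one step does not
increase $\Av$}.

\vspace{1mm}
\noindent\textbf{GreedyLore.} Node $i$ forms
$\bm G_t^{(i)}=\nabla F_i(\bm X_t;\bm\xi_t^{(i)})+\bm E_{t-1}^{(i)}$, contributes
$\bm\Pi_t\bm G_t^{(i)}$, and keeps $\bm E_t^{(i)}=(\bm I-\bm\Pi_t)\bm G_t^{(i)}$. The
orthogonal projection $\bm\Pi_t$ is common to all nodes. With
$\widetilde{\bm G}_t:=\frac1N\sum_i\nabla F_i(\bm X_t;\bm\xi_t^{(i)})$, the node averages
therefore satisfy
\begin{align}\label{eq:ef}
\bm G_t=\widetilde{\bm G}_t+\bm E_{t-1},\qquad
\hat{\bm G}_t=\bm\Pi_t\bm G_t,\qquad
\bm E_t=\bm G_t-\hat{\bm G}_t .
\end{align}
If $\tau$ divides $t$, then $\bm\Pi_t=\bm I$, and an SVD of $\bm G_t$ supplies a new
orthonormal basis $\bm u_1,\dots,\bm u_m$ of $\mathbb R^m$. Otherwise,
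\begin{align}\label{eq:select}
\bm\Pi_t=\sum_{j\in\mathcal J}\bm u_j\bm u_j^\top,\qquad
\mathcal J=\mathsf{arg\,top}_r\big(\{|\bm u_j^\top\bm G_t\bm v_j|\}_{j=1}^m\big),\qquad
\bm v_j\sim\mathcal N(\bm 0,\bm I_n),
\end{align}
where $\mathsf{arg\,top}_r$ gives the indices of the $r$ largest values, with ties broken
arbitrarily. All samples $\bm\xi_t^{(i)}$ and vectors $\bm v_j$ are drawn afresh and
independently. In both cases,
\begin{align}\label{eq:nonexp}
\|\hat{\bm G}_t\|\le\|\bm G_t\|,\qquad \|\bm E_t\|\le\|\bm G_t\|.
\end{align}

\noindent\textbf{MSGD and Adam optimizers.} For $\beta_1\in[0,1)$, both have the form
\begin{align}\label{eq:opt}
\bm M_t=\beta_1\bm M_{t-1}+(1-\beta_1)\hat{\bm G}_t,\qquad
\bm X_{t+1}=\bm X_t-\eta_t\bm M_t .
\end{align}
MSGD uses $\eta_t=\gamma$. Adam means the AMSGrad-type variant for which Theorem~2
of~\cite{greedylore} is formulated in Appendix~A of that paper:
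\begin{align*}
\bm V_t=\beta_2\bm V_{t-1}+(1-\beta_2)\hat{\bm G}_t\odot\hat{\bm G}_t,\qquad
\widetilde{\bm V}_t=\max\{\widetilde{\bm V}_{t-1},\|\bm V_t\|_{\max}\},\qquad
\beta_2\in[0,1).
\end{align*}
Every entry of $\widetilde{\bm V}_t$ equals $\tilde v_t:=\max_{s\le t}\|\bm V_s\|_{\max}$.
The step size is thus the non-increasing scalar $\eta_t=\gamma/\sqrt{\tilde v_t+\epsilon}$.

\section{Contractivity by Exchange}
The sketch always captures at least as much of the gradient as the set that its noise
alone would select.

\graybox{\begin{proposition}\label{prop:contract}
For every $t$, we have $\E\|\bm E_t\|^2\le(1-\delta)\,\E\|\bm G_t\|^2$.
\end{proposition}}

\begin{proof}
If $\tau$ divides $t$, then $\bm E_t=\bm 0$. Otherwise, condition on $\bm G_t$ and the
basis. Write $\bm G_t^\top\bm u_j=\ell_j\bm w_j$ with $\ell_j\ge0$ and $\bm w_j$ a unit
vector. The scores in~\eqref{eq:select} are $\ell_jz_j$, where the
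$z_j:=|\bm w_j^\top\bm v_j|$ are i.i.d., and almost surely positive and distinct. Hence
$\mathcal K:=\mathsf{arg\,top}_r(\{z_j\})$ is a uniformly random $r$-subset. For
$j\in\mathcal J\setminus\mathcal K$ and $k\in\mathcal K\setminus\mathcal J$,
\begin{align*}
\ell_jz_j\ge\ell_kz_k\ge\ell_kz_j,\qquad\text{so}\qquad \ell_j\ge\ell_k .
\end{align*}
The two set differences have equal size, so
$\|\hat{\bm G}_t\|^2=\sum_{j\in\mathcal J}\ell_j^2\ge\sum_{k\in\mathcal K}\ell_k^2$.
The last sum has mean $\delta\|\bm G_t\|^2$, and
$\|\bm E_t\|^2=\|\bm G_t\|^2-\|\hat{\bm G}_t\|^2$.
\end{proof}

\section{Convergence Analysis}
The assumptions, and their numbering, are those of~\cite{greedylore}.

\begin{assumption}\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $\inf f>-\infty$.
\end{assumption}
\begin{assumption}\label{as:noise}
For all $i$ and $\bm X$, $\E\nabla F_i(\bm X;\bm\xi)=\nabla f_i(\bm X)$ and
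$\E\|\nabla F_i(\bm X;\bm\xi)-\nabla f_i(\bm X)\|^2\le\sigma^2$.\footnote{This norm is
written $\|\cdot\|_2$ in~\cite{greedylore} and is used there as the Frobenius norm.}
\end{assumption}
\begin{assumption}\label{as:B}
For all $\bm X$, $\|\nabla f(\bm X)\|\le B$.
\end{assumption}
\begin{assumption}\label{as:Bs}
For all $i$, $\bm X$ and $\bm\xi$, $\|\nabla F_i(\bm X;\bm\xi)\|\le B_s$.
\end{assumption}
\begin{assumption}\label{as:c}
For some positive constants $c_l,c_u$ and all $t\ge0$,
$c_l\le1/\sqrt{\tilde v_t+\epsilon}\le c_u$.
\end{assumption}

To treat the optimizers together, we set
\begin{align*}
\text{MSGD:}\quad c_l=c_u:=1,\ \ H^2:=B^2+\sigma^2,\ \ R:=0;\qquad\quad
\text{Adam:}\quad H:=B_s,\ \ R:=\frac{(c_u-c_l)\tau B_s^2}{c_l(1-\beta_1)}.
\end{align*}
The normalized step size $\theta$ and the compression factor $d$ are
\begin{align}
\theta:=\frac{\gamma Lc_u^2}{c_l},\qquad
d:=\begin{cases}\delta,&\text{if }\theta\le(1-\beta_1)\delta/6,\\
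\delta^2,&\text{otherwise.}\end{cases}
\end{align}

\graybox{\begin{theorem}[MSGD]\label{thm:msgd}
Let Assumptions~\ref{as:smooth}, \ref{as:noise} and~\ref{as:B} hold, and let
$0<\gamma\le1/(4L)$. For every $T\ge0$,
\begin{align*}
A_T\le\frac{2\Delta_0}{\gamma(T+1)}
+\frac{12\gamma^2L^2(B^2+\sigma^2)}{(1-\beta_1)^2d}+\frac{\gamma L\sigma^2}{N}.
\end{align*}
\end{theorem}}

\graybox{\begin{theorem}[Adam]\label{thm:adam}
Let Assumptions~\ref{as:smooth}, \ref{as:noise}, \ref{as:Bs} and~\ref{as:c} hold, and
let $0<\gamma\le c_l/(4Lc_u^2)$. For every $T\ge0$,
\begin{align*}
A_T\le\frac{2\Delta_0}{\gamma c_l(T+1)}
+\frac{12\gamma^2L^2c_u^4B_s^2}{(1-\beta_1)^2c_l^2d}
+\frac{2(c_u-c_l)\tau B_s^2}{c_l(1-\beta_1)(T+1)}
+\frac{\gamma Lc_u^2\sigma^2}{Nc_l}.
\end{align*}
\end{theorem}}

In the following rates, $\Delta_0$ and $H$ are positive, and the hidden constants depend
only on $\beta_1$ and $c_u/c_l$.

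\begin{corollary}\label{cor:rate}
In either theorem, take $p\in\{1,2\}$ and choose $\gamma$ so that
\begin{align}\label{eq:step}
\frac1\theta=4+\sqrt{\frac{\sigma^2(T+1)}{NL\Delta_0}}
+\sqrt[3]{\frac{H^2(T+1)}{(1-\beta_1)^2\delta^pL\Delta_0}} .
\end{align}
If $p=2$, or if $p=1$ and $T+1\ge216L\Delta_0/((1-\beta_1)\delta^2H^2)$, then
\begin{align}\label{eq:rate}
A_T=\mathcal O\left(\sqrt{\frac{L\Delta_0\sigma^2}{N(T+1)}}
+\sqrt[3]{\frac{L^2\Delta_0^2H^2}{\delta^p(T+1)^2}}+\frac{L\Delta_0+R}{T+1}\right).
\end{align}
If the cube root in~\eqref{eq:step} is replaced by $6/((1-\beta_1)\delta)$, then for
every $T\ge0$,
\begin{align}\label{eq:fast}
A_T=\mathcal O\left(\sqrt{\frac{L\Delta_0\sigma^2}{N(T+1)}}
+\frac{L\Delta_0/\delta+R}{T+1}\right).
\end{align}
For MSGD, \eqref{eq:fast} does not require Assumption~\ref{as:B}.
\end{corollary}

\begin{remark}\label{rem:printed}
The bounds printed in~\cite{greedylore} have $\delta$ in place of $d$, $40$ in place of
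$12$, and twice our last term. For Adam, they also have the larger quantity
\begin{align*}
\frac{4c_u(2+\gamma Lc_u)\tau B_s^2}{c_l(1-\beta_1)(T+1)}
+\frac{4\gamma L\tau^2c_u^2B_s^2}{(1-\beta_1)^2c_l(T+1)}
\end{align*}
in place of our third term. They therefore follow verbatim when
$\theta\le(1-\beta_1)\delta/6$, and with $\delta^2$ for all $\theta\le1/4$. The printed
rates are~\eqref{eq:rate} with $p=1$, with $R$ enlarged to
$\tau B_s(B_s+\sqrt{\Delta_0})$ for Adam. The printed MSGD step size is~\eqref{eq:step}
with $p=1$, once its $n$ is read as $N$.
\end{remark}

The next result shows that the restriction on $\theta$ is necessary. It is proved in
Appendix~\ref{app:example}.

\graybox{\begin{proposition}\label{prop:cycle}
Let $\tau\ge16$, $m=n=8\tau$, $r=N=1$, $\beta_1=0$ and $32\delta\le\eta\le1/4$. There
are a convex $f$ satisfying Assumptions~\ref{as:smooth}--\ref{as:Bs} with $L=B=B_s=1$
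and $\sigma=0$, and a point $\bm X_0$, such that for every $T$ we have $A_T=1$ in both
of the following cases:
\begin{itemize}
\item MSGD with $\gamma=\eta$;
\item Adam with $\gamma=\eta\sqrt\epsilon$ and $\epsilon$ large enough in terms of $T$
and $\tau$. Here Assumption~\ref{as:c} holds with $c_u=\epsilon^{-1/2}$ and
$c_l=(\epsilon+\tau^2)^{-1/2}$.
\end{itemize}
\end{proposition}}

\begin{remark}
In this example, let $T\to\infty$, and for Adam also $\epsilon\to\infty$. Then
$\theta\to\eta$, and both printed bounds tend to $40\eta^2/\delta$. They are thus false
whenever $32\delta\le\eta<\sqrt{\delta/40}$. For instance, $m=2^{16}$ and $\eta=2^{-11}$
would give $1\le5/8$. For $\theta\ge\sqrt{\delta/40}$, they follow trivially from
$A_T\le H^2$. So, for $\beta_1=0$, our theorems cover the whole range in which the
printed bounds are valid and informative, up to the constant in the threshold. Taking
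$\eta=32\delta\to0$ shows that $\delta^2$ cannot be replaced by $\delta^p$ with $p<2$,
whatever the numerical constants. Appendix~\ref{app:example} also shows that a lower
bound on $T$ is needed in~\eqref{eq:rate} when $p=1$.
\end{remark}

\section{Conclusion}
The convergence of GreedyLore rests on three facts. Its sketch does at least as well as
a random choice of directions. Its buffers are controlled on average by the gradient and
the noise. Its virtual iterate performs SGD up to corrections of bounded total length.
Together they give the MSGD and Adam guarantees, with the sharp power of $\delta$.

\appendices
\section{Proofs of the convergence results}\label{app:proof}
\noindent\textbf{Notation.} Let $\E_t$ denote expectation given everything before
iteration $t$. Assumption~\ref{as:noise} and independence across nodes give
\begin{align}\label{eq:noise}
\E_t\widetilde{\bm G}_t=\nabla_t,\qquad
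\E_t\|\widetilde{\bm G}_t-\nabla_t\|^2\le\sigma^2/N .
\end{align}
Since $\nabla f$ is Lipschitz and $\eta_t\le\gamma c_u$, all iterates are square
integrable by induction, so the expectations below are finite. The part of the past
gradients that has not yet been applied is
\begin{align*}
\bm D_t:=\bm E_t+\frac{\beta_1}{1-\beta_1}\bm M_t .
\end{align*}

\begin{lemma}\label{lm:buffer}
We have $\displaystyle(1-\beta_1)^2\Av(\bm D)\le\Av(\bm G)
\le\frac{4A_T}{\delta^2}+\frac{2\sigma^2}{N\delta}$.
\end{lemma}

\begin{proof}
Convexity of $\Av$, \eqref{eq:nonexp} and~\eqref{eq:opt} give
$\Av(\bm M)\le\beta_1\Av(\bm M)+(1-\beta_1)\Av(\bm G)$, so $\Av(\bm M)\le\Av(\bm G)$.
Also $\Av(\bm E)\le\Av(\bm G)$. The first inequality follows because $(1-\beta_1)\bm D$
is a convex combination of $\bm E$ and $\bm M$. Next, Young's inequality,
\eqref{eq:noise} and Proposition~\ref{prop:contract} give, in turn,
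\begin{align*}
\Big(1-\frac\delta2\Big)\E\|\bm G_t\|^2-\frac2\delta\,\E\|\nabla_t\|^2
\le\E\|\bm G_t-\nabla_t\|^2
\le\E\|\bm E_{t-1}\|^2+\frac{\sigma^2}N
\le(1-\delta)\E\|\bm G_{t-1}\|^2+\frac{\sigma^2}N .
\end{align*}
Averaging over $t$ yields $\frac\delta2\Av(\bm G)\le\frac2\delta A_T+\frac{\sigma^2}N$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:msgd} and~\ref{thm:adam}]
Put $\eta_{-1}:=\gamma c_u$ and $\bm Y_t:=\bm X_t-\eta_{t-1}\bm D_{t-1}$, so that
$\bm Y_0=\bm X_0$. By~\eqref{eq:ef} and~\eqref{eq:opt},
\begin{align*}
\bm W_t:=\bm D_{t-1}+\widetilde{\bm G}_t
=\bm G_t+\frac{\beta_1}{1-\beta_1}\bm M_{t-1}=\bm D_t+\bm M_t .
\end{align*}
Hence $\bm Y_{t+1}$ differs from a plain SGD step $\bm Z_t$ only in the step size:
\begin{align*}
\bm Z_t:=\bm Y_t-\eta_{t-1}\widetilde{\bm G}_t=\bm X_t-\eta_{t-1}\bm W_t,\qquad
\bm Y_{t+1}=\bm X_t-\eta_t\bm W_t .
\end{align*}

\noindent\textbf{From $\bm Y_t$ to $\bm Z_t$.} The step size $\eta:=\eta_{t-1}$ is known
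before iteration $t$. It satisfies $\eta\ge\gamma c_l$, $L\eta\le\theta\le\frac14$ and
$L\eta^2\le\gamma c_l\theta$. Since
$\|\nabla f(\bm Y_t)-\nabla_t\|\le L\eta\|\bm D_{t-1}\|$, Young's inequality gives
$\langle\nabla f(\bm Y_t),\nabla_t\rangle\ge\frac34\|\nabla_t\|^2-L^2\eta^2\|\bm D_{t-1}\|^2$.
By smoothness and~\eqref{eq:noise},
\begin{align}
\E_tf(\bm Z_t)-f(\bm Y_t)
&\le-\eta\langle\nabla f(\bm Y_t),\nabla_t\rangle
+\frac{L\eta^2}2\Big(\|\nabla_t\|^2+\frac{\sigma^2}N\Big)\nonumber\\
&\le\gamma c_l\Big(-\frac58\|\nabla_t\|^2+\theta^2\|\bm D_{t-1}\|^2
+\frac{\theta\sigma^2}{2N}\Big).\label{eq:sgd}
\end{align}

\noindent\textbf{From $\bm Z_t$ to $\bm Y_{t+1}$.} For MSGD the two points coincide. For
Adam, $f$ is $B_s$-Lipschitz by Assumptions~\ref{as:noise} and~\ref{as:Bs}. Moreover,
$\|\bm E_t\|\le\|\bm G_t\|\le\|\bm E_{t-1}\|+B_s$, and $\bm E_t=\bm 0$ whenever $\tau$
divides $t$. Therefore
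\begin{align}\label{eq:path}
\|\bm G_t\|\le\tau B_s,\qquad\|\bm M_t\|\le\tau B_s,\qquad
\|\bm W_t\|\le\frac{\tau B_s}{1-\beta_1}.
\end{align}
As $\eta_t$ is non-increasing,
\begin{align}\label{eq:jump}
\sum_{t=0}^T\big(f(\bm Y_{t+1})-f(\bm Z_t)\big)
\le\frac{\tau B_s^2}{1-\beta_1}\sum_{t=0}^T(\eta_{t-1}-\eta_t)\le\gamma c_lR .
\end{align}

\noindent\textbf{Summation.} Sum~\eqref{eq:sgd} over $t$, add~\eqref{eq:jump}, and take
expectations. Using $f(\bm Y_{T+1})\ge\inf f$ and Lemma~\ref{lm:buffer}, we obtain
\begin{align}\label{eq:master}
\frac54A_T\le\frac{2\Delta_0}{\gamma c_l(T+1)}+\frac{2R}{T+1}+\frac{\theta\sigma^2}N
+\frac{\theta^2}{(1-\beta_1)^2}\Big(\frac{8A_T}{\delta^2}+\frac{4\sigma^2}{N\delta}\Big).
\end{align}
We have $A_T\le H^2$. We may also assume $\sigma\le H$, because under
Assumption~\ref{as:Bs} the variance is at most $B_s^2$. The last bracket is then at most
$12H^2/\delta^2$, which settles the case $d=\delta^2$. If
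$\theta\le(1-\beta_1)\delta/6$, the coefficient of $A_T$ on the right is at most
$8/36<1/4$, so
\begin{align}\label{eq:small}
A_T\le\frac{2\Delta_0}{\gamma c_l(T+1)}+\frac{2R}{T+1}+\frac{\theta\sigma^2}N
+\frac{4\theta^2\sigma^2}{(1-\beta_1)^2N\delta}.
\end{align}
This settles the case $d=\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $\theta\le1/4$ and $d\ge\delta^p$. Indeed, for $p=1$ the condition on $T$ makes
the cube root in~\eqref{eq:step} at least $6/((1-\beta_1)\delta)$. Both theorems thus
give
\begin{align*}
A_T\le\frac{2(c_u/c_l)^2L\Delta_0}{\theta(T+1)}+\frac{2R}{T+1}+\frac{\theta\sigma^2}N
+\frac{12\theta^2H^2}{(1-\beta_1)^2\delta^p}.
\end{align*}
Substitute~\eqref{eq:step} in the first term. Bound $1/\theta$ from below by the square
root in the third term, and by the cube root in the fourth. This gives~\eqref{eq:rate}.
For~\eqref{eq:fast}, argue in the same way from~\eqref{eq:small}, whose last term is at
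most $\theta\sigma^2/((1-\beta_1)N)$. Assumption~\ref{as:B} was not used to
derive~\eqref{eq:small}.
\end{proof}

\section{Example of a cycling run}\label{app:example}
In the example, the gradient has a flat spectrum, so the rank-one steps make little
progress. Each full exchange then releases the buffer and overshoots the minimum.

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Let $h$ be the Huber function, with $h(0)=0$ and $h'(x)=\max\{-1,\min\{x,1\}\}$. Set
\begin{align*}
\bm Q:=\bm I_m/\sqrt m,\qquad f(\bm X):=h(\langle\bm Q,\bm X\rangle),\qquad
a:=\eta\tau/2\ge2,\qquad \bm X_0:=(a+\eta)\bm Q,
\end{align*}
and use exact gradients. Write $x_t:=\langle\bm Q,\bm X_t\rangle$ and
$q_t:=\langle\bm Q,\hat{\bm G}_t\rangle$. Then $\nabla_t=h'(x_t)\bm Q$ and
$x_{t+1}=x_t-\eta_tq_t$.

Define $y_0:=x_0$ and $y_{t+1}:=y_t-\eta q_t$. For MSGD, $y_t=x_t$. For Adam,
\eqref{eq:path} gives $|q_t|\le\tau$ and $\tilde v_t\le\tau^2$. This yields the stated
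$c_l,c_u$ and $\eta(1+\tau^2/\epsilon)^{-1/2}\le\eta_t\le\eta$. For large $\epsilon$, we
therefore have $|x_t-y_t|\le1/2$ for all $t\le T$.

The argument for~\eqref{eq:path} also applies in the operator norm, where it gives
$\|\bm G_t\|_{\mathrm{op}}\le\tau/\sqrt m$. When $\tau$ does not divide $t$, we have
$\bm\Pi_t=\bm u\bm u^\top$ for a unit vector $\bm u$, and so
\begin{align*}
|q_t|=|\bm u^\top\bm G_t\bm u|/\sqrt m\le\tau/m=1/8 .
\end{align*}

Iteration $0$ is uncompressed, so $y_1=a$. Suppose that $y_{k\tau+1}=sa$ with $s=\pm1$.
For $k\tau<t\le\min\{(k+1)\tau,T\}$,
\begin{align*}
sx_t\ge a-\frac{\eta\tau}8-\frac12=\frac{3a}4-\frac12\ge1,
\qquad\text{so}\qquad\nabla_t=s\bm Q .
\end{align*}
If $(k+1)\tau\le T$, then $\bm E_{k\tau}=\bm E_{(k+1)\tau}=\bm 0$ shows that the $q_t$
in this period sum to $s\tau$. Hence $y_{(k+1)\tau+1}=sa-s\eta\tau=-sa$. By induction,
$\|\nabla_t\|=1$ for all $t\le T$, whichever directions are selected.
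\end{proof}

\noindent\textbf{Short horizons.} Keep this setting, let $T=\tau^2$, and take any
$\eta\in(0,1/4]$. If $\eta\ge32\delta=4/\tau$, the run above has $A_T=1$. If
$\eta<4/\tau$, start from $\bm X_0=6\tau\bm Q$ instead. Since
$\sum_{s<t}\hat{\bm G}_s=\sum_{s<t}\nabla_s-\bm E_{t-1}$, we get
$|y_t-y_0|\le\eta(T+\tau)\le4\tau+4$. Thus $x_t\ge1$ for $t\le T$, and again $A_T=1$.

In both cases $h(x_0)\le6\tau$, and the $x_t$ stay in a fixed bounded interval. Far
outside that interval, bend $h$ downward and let it level off at $h(x_0)-6\tau$, keeping
$h'$ bounded by $1$ and $1$-Lipschitz. The run is unchanged, and now $\Delta_0=6\tau$
for every $\eta$. Both printed rates are then $\mathcal O(\tau^{-1/3})$, while $A_T=1$.
Hence no admissible step size chosen from the problem constants attains those rates
uniformly in $T$ and $\delta$.

\end{document}
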